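\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\trsp}[1]{#1^{\mathsf T}}
\newcommand{\PP}{\textsf{PositivityProof}}
\newcommand{\GL}{\operatorname{GL}}

\title[A Short Proof of the Ibrahim--Salvy Theorem]{A Short Proof of the Ibrahim--Salvy Theorem\\ on Positivity Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a recurrence $U_{n+1}=A(n)U_n$ whose matrices are invertible, rational in~$n$ over a real number field, and convergent. Assume that the limit has a unique dominant eigenvalue, which is simple, nonzero and has a positive eigenvector. Ibrahim and Salvy showed that, for initial conditions outside a hyperplane, positivity can be decided and certified. We give a short self-contained proof. Friedland's theorem on matrix products, Hilbert's metric and Perron--Frobenius theory are replaced by two elementary inequalities on matrices whose largest entry is less than twice the smallest. The proof also shows that the cone in the certificate can be defined by as few inequalities as the dimension.
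\end{abstract}
\maketitle

\section{Introduction}
A \emph{P-finite} sequence is a solution of a recurrence
\begin{equation}\label{rec}
p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\mathbb N,
\end{equation}
in which the $p_i$ are polynomials. The \emph{positivity problem} asks, from the recurrence and the first~$d$ terms, whether every term is non-negative. A typical instance, studied by Straub and Zudilin~\cite{SZ15}, is given by $s_0=1$, $s_1=12$ and
\begin{equation}\label{eq:SZ}
2(n+2)^2s_{n+2}=(81n^2+243n+186)s_{n+1}-81(3n+2)(3n+4)s_n.
\end{equation}
The minus sign prevents a direct induction on the property $s_n\ge0$. However, the stronger property $\frac{108}5s_n<s_{n+1}<54s_n$ does propagate from $n=5$ on. In other words, the vector $(s_n,s_{n+1})$ is trapped in a cone of positive vectors.

Ibrahim and Salvy~\cite{IS24a} turned this kind of argument into an algorithm for any order. It applies to recurrences that tend to a limit with a unique simple dominant eigenvalue, and to generic initial conditions. The exact hypotheses are in Theorem~\ref{thm:main}. The purpose of this article is to give a simpler proof of their theorem.

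\medskip
\paragraph{\bf Previous works}
The automatic search for inductive proofs of positivity goes back to Gerhold and Kauers~\cite{GK05}. Kauers and Pillwein~\cite{KP10} obtained termination criteria in orders 2 and~3.

In arbitrary order, two things have to be shown: that an invariant cone exists, and that generic positive solutions enter it. In~\cite{IS24a}, the first point rests on Perron's theorem, on Birkhoff's contraction theorem for Hilbert's metric~\cite{Bir57}, and on a change of basis due to Friedland. A second proof by the same authors~\cite[\S4]{IS24b} uses instead Vandergraft's theorem on invariant cones~\cite{Van68} and a result of Tam and Schneider. For the second point, both proofs quote Friedland's theorem~\cite{Fri06}, by which the normalized products $A(n)\dotsm A(0)$ converge projectively to a matrix of rank one. That theorem belongs to a line of asymptotic results that starts with Poincar\'e~\cite{Poi85}; see also Kooman~\cite{Koo94}.

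More recent works treat some recurrences with several dominant eigenvalues~\cite{Ibr25}, sufficient conditions based on ratios of consecutive terms~\cite{Li26}, and some recurrences of order~3 with a multiple dominant root~\cite{Hag26}.

\medskip
\paragraph{\bf Contributions}
We obtain both points from one observation. Suppose that the entries of a $d\times d$ matrix lie in $[a,b]$, with $a>0$. Then it multiplies the 1-norm of a positive vector by at least~$da$. It multiplies the 1-norm of a vector by at most $d(b-a)$ when the image is neither positive nor negative. The second factor is the smaller one as soon as $b<2a$, and a change of basis brings products of consecutive matrices of the recurrence into this situation. In that basis, the positive orthant is the invariant cone. The solutions that avoid it and its opposite grow more slowly than some other solution, so they lie in a proper subspace.

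The only spectral fact used is the convergence of the power method for one constant matrix. We recover the theorem of~\cite{IS24a} with the same algorithm, the same certificates and the same exceptional hyperplane. We also find that, under its hypotheses, a cone defined by $d$ inequalities always suffices, where the general construction of~\cite{IS24a} uses $d(d-1)$.

Several ingredients are borrowed. The idea of making a power of the limit positive by a change of basis is Friedland's. Bounding the spread of the coordinates of $Mx$ by comparing the rows of~$M$ is classical for Markov chains~\cite{Sen81}. The alternative between entering a cone and growing slowly is familiar from proofs of Poincar\'e's theorem. Hagihara~\cite[Lemma~5.2 and proof of Theorem~3.6]{Hag26} uses it for his recurrences of order~3, and defines the exceptional subspace by a growth condition, as we do. What we add is the reduction to $b<2a$, which makes this alternative immediate in every dimension.

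Section~\ref{sec:background} sets the notation and Section~\ref{sec:certif} states the theorem. The core of the argument is in Section~\ref{sec:flat}. It is applied to the algorithm in Section~\ref{sec:algo}.

\section{Background}\label{sec:background}
Inequalities between vectors or matrices are meant entry by entry. Throughout, $\|x\|=|x_1|+\dots+|x_d|$.

\subsection{Algebraic coefficients}
The letter $\mathbf Q$ stands for $\mathbb Q$ or a real number field. Arithmetic and sign tests on real algebraic numbers are effective. In particular, given a rational function with real algebraic coefficients and a positive limit at infinity, one can compute an integer from which it is positive: any integer beyond its real zeros and poles will do.

\subsection{Dominant eigenvalues}
We consider recurrences
\begin{equation}\label{eq:vec}
U_{n+1}=A(n)U_n,\qquad n\in\mathbb N,
\end{equation}
with real $d\times d$ matrices $A(n)$. Equation~\eqref{rec} is the case where $U_n=\trsp{(u_n,\dots,u_{n+d-1})}$ and $A(n)$ is a companion matrix. An eigenvalue is \emph{dominant} if its modulus is maximal, and \emph{simple} if its algebraic multiplicity is~1. Our hypothesis is the following.
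\begin{itemize}
\item[(H)] The matrix $A(n)$ is defined and invertible for all $n\in\mathbb N$ and has a finite limit~$A$. This limit has a unique dominant eigenvalue~$\lambda$, which is simple and nonzero.\footnote{The convention $\lambda\ne0$ is also made in \cite[\S2.2]{IS24a}. It costs nothing for decidability. A simple dominant eigenvalue~$0$ forces $d=1$, and then the solution is non-negative exactly when $U_0=0$, or when $U_0>0$ and $A(n)>0$ on~$\mathbb N$. This is decidable for $A(n)\in\mathbf Q(n)$.}
\end{itemize}
Since $\bar\lambda$ is dominant too, $\lambda$ is real. We fix a real eigenvector~$e$ for~$\lambda$, with $\|e\|=1$. As $\lambda$ is simple, $\mathbb R^d=\mathbb Re\oplus F$, where $F$ is the image of $A-\lambda I$. The eigenvalues of $A/\lambda$ on the invariant subspace~$F$ have modulus less than~1, whence
\begin{equation}\label{eq:power}
\lim_{m\to\infty}(A/\lambda)^m=P,\qquad\text{the projection onto $\mathbb Re$ along $F$.}
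\end{equation}

Given an invertible matrix $T$ and an integer $m\ge1$, we write
\[M(n)=TA(n+m-1)\dotsm A(n)T^{-1}.\]
Thus $TU_{n+m}=M(n)\,TU_n$, and $M(n)\to TA^mT^{-1}$ as $n\to\infty$.

\section{Positivity certificates}\label{sec:certif}
For a vector $v>0$ and a real number $r>1$, define the convex cones
\[B_r(v)=\{x\in\mathbb R_{>0}^d\mid x_iv_j\le rx_jv_i\text{ for all }i,j\},\qquad B_\infty(v)=\mathbb R_{>0}^d.\]
Each of them has $v$ in its interior.

\begin{definition}[{\cite[\S3.1]{IS24a}}]
Assume (H) and $e>0$. A \emph{positivity certificate} for a solution of~\eqref{eq:vec} is a quadruple $(T,r,N,m)$, with $T\in\GL_d(\mathbb Q)$, $r\in\mathbb Q_{>1}\cup\{\infty\}$ and integers $N\ge0$, $m\ge1$, such that, for $v=Te$:
\begin{itemize}
\item[(C1)] $\lambda>0$, $v>0$ and $T^{-1}B_r(v)\subset\mathbb R_{>0}^d$;
\item[(C2)] $U_n\ge0$ for $n<N$, and $TU_n\in B_r(v)$ for $N\le n<N+m$;
\item[(C3)] $M(n)B_r(v)\subset B_r(v)$ for $n\ge N$.
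\end{itemize}
\end{definition}
By induction, (C2) and (C3) give $TU_n\in B_r(v)$ for all $n\ge N$, and then $U_n>0$ by~(C1). So a certificate proves that $U_n\ge0$ for all $n\in\mathbb N$.

Apart from its last sentence, the following is the main theorem of~\cite{IS24a}.

\begin{theorem}\label{thm:main}
Let $A(n)\in\mathbf Q(n)^{d\times d}$ satisfy \textup{(H)}, with $e>0$. There is a nonzero $W\in\mathbb R^d$ such that positivity of the solution of~\eqref{eq:vec} is decidable for all $U_0\in\mathbf Q^d$ with $\trsp WU_0\neq0$. On such an input, Algorithm \PP\ of Section~\ref{sec:algo} terminates, whichever choices are made in it. It returns a positivity certificate if $U_n\ge0$ for all~$n$, and finds a negative coordinate otherwise. Moreover, the choices can always be made with $r=\infty$.
\end{theorem}

\begin{corollary}\label{cor}
In~\eqref{rec}, let $p_i\in\mathbf Q[n]$, with $0\notin p_0p_d(\mathbb N)$ and $\deg p_i\le\deg p_d$ for all~$i$. Assume that $X^d-\sum_{i<d}(\lim_{n\to\infty}p_i(n)/p_d(n))X^i$ has a unique root of maximal modulus, which is simple and nonzero. Then positivity is decidable for all initial conditions in $\mathbf Q^d$ outside a hyperplane of~$\mathbb R^d$.
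\end{corollary}

\section{Flat matrices}\label{sec:flat}
\begin{definition}
A real matrix is \emph{flat} if its largest entry is less than twice its smallest entry. A real vector $x$ is \emph{mixed} if neither $x>0$ nor $x<0$.
\end{definition}
Flat matrices are positive, and they form an open set.

\begin{lemma}\label{lem:growth}
Let $M$ be a $d\times d$ matrix with entries in $[a,b]$, where $a>0$, and let $x\in\mathbb R^d$.
\begin{itemize}
\item[(i)] If $x>0$, then $Mx>0$ and $\|Mx\|\ge da\|x\|$.
\item[(ii)] If $Mx$ is mixed, then $\|Mx\|\le d(b-a)\|x\|$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Every coordinate of $Mx$ is at least $a\|x\|$.

(ii) Any two coordinates of $Mx$ differ by at most $(b-a)\|x\|$, and $0$ lies between the smallest and the largest. So each has absolute value at most $(b-a)\|x\|$.
\end{proof}

A power of $A$ becomes flat in the basis formed by the vertices of a small simplex centered at~$e$ and parallel to~$F$.

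\begin{lemma}\label{lem:basis}
Assume \textup{(H)}. For every $\varepsilon>0$, there exist $T\in\GL_d(\mathbb Q)$ and $m\ge1$ such that $TA^mT^{-1}$ is flat, $Te>0$, and each column of $T^{-1}$ is at distance less than~$\varepsilon$ from~$e$.
\end{lemma}
\begin{proof}
Take a basis $f_1,\dots,f_{d-1}$ of~$F$, put $f_d=-(f_1+\dots+f_{d-1})$, and scale these vectors by a common factor so that all $\|f_j\|<\varepsilon$. Let $S$ be the matrix with columns $e+f_j$. Their average is~$e$, so their span contains $e$ and~$F$. Thus $S$ is invertible and $S^{-1}e=\trsp{(1/d,\dots,1/d)}$.

Since $P$ maps every column of~$S$ to~$e$, all the entries of $S^{-1}PS$ equal~$1/d$. By~\eqref{eq:power}, $S^{-1}A^mS$ is therefore flat for a large even~$m$. For this~$m$, the three required conditions are open in~$T$ and hold at $T=S^{-1}$. They hold at a nearby rational matrix as well.
\end{proof}

The next statement is the consequence of Friedland's theorem on which \cite{IS24a,IS24b} rely. We deduce it from the two lemmas.

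\begin{proposition}\label{prop}
Assume \textup{(H)}. There is a proper subspace $E$ of~$\mathbb R^d$ such that, for every $U_0\notin E$, one has $\sigma_nU_n/\|U_n\|\to e$ for suitable signs $\sigma_n=\pm1$.
\end{proposition}
\begin{proof}
For $\mu>0$, the set
\[E_\mu=\{U_0\in\mathbb R^d\mid \|U_n\|=O(\mu^n)\}\]
is a subspace that increases with~$\mu$. Together with $\{0\}$, these subspaces form a chain, which is finite for reasons of dimension. Let $E$ be its largest member different from~$\mathbb R^d$.

Fix $\varepsilon>0$ and take $T,m$ from Lemma~\ref{lem:basis}. As $M(n)$ tends to a flat matrix, there are $n_0$ and $0<a<b<2a$ such that its entries lie in $[a,b]$ for $n\ge n_0$. Define $\mu>0$ by
\[\mu^m=d(b-a),\qquad\text{so that}\qquad \mu^m<da.\]

\emph{Some solution grows faster than $\mu^n$.} Since the $A(n)$ are invertible, there is a solution with $TU_{n_0}>0$. By Lemma~\ref{lem:growth}(i), it satisfies $\|TU_{n_0+km}\|\ge(da)^k\|TU_{n_0}\|$ for all $k\ge0$. Hence $E_\mu\ne\mathbb R^d$, that is, $E_\mu\subset E$.

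\emph{If $TU_n$ is mixed infinitely often, then $U_0\in E$.} In that case there is $j\ge n_0$ such that $TU_{j+km}$ is mixed for infinitely many $k\ge0$. It is then mixed for all $k\ge0$, because positive matrices preserve positive vectors and negative vectors. Lemma~\ref{lem:growth}(ii) gives $\|TU_{j+km}\|\le\mu^{km}\|TU_j\|$. Each $U_n$ with $n\ge j$ is reached from some $U_{j+km}$ in fewer than~$m$ steps, and the matrices $A(n)$ are bounded. So $\|U_n\|=O(\mu^n)$ and $U_0\in E_\mu\subset E$.

\emph{Conclusion.} Let $U_0\notin E$. For all large~$n$, we have shown that $\sigma TU_n>0$ for some sign~$\sigma$. Then $y=\sigma U_n/\|TU_n\|$ is a convex combination of the columns of~$T^{-1}$, so $\|y-e\|<\varepsilon$. Normalizing $y$ moves it by $\bigl|\|y\|-1\bigr|<\varepsilon$. Thus one of $\pm U_n/\|U_n\|$ is within $2\varepsilon$ of~$e$ for all large~$n$. As $\varepsilon$ is arbitrary and $E$ does not depend on it, the result follows.
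\end{proof}

\section{Algorithm and proof}\label{sec:algo}
We restate the algorithm of~\cite{IS24a} with its loops merged. In the last test, the window of $m$ indices moves with the loop index, as (C2) requires.

\medskip
\noindent\textbf{Algorithm} \PP.\\
\emph{Input:} $A(n)\in\mathbf Q(n)^{d\times d}$ satisfying (H) with $e>0$, and $U_0\in\mathbf Q^d$.
\begin{enumerate}
\item[1.] If $\lambda<0$, compute $U_0,U_1,\dots$ until a negative coordinate appears, then return \emph{Non-positive}.
\item[2.] Choose $T\in\GL_d(\mathbb Q)$ and $m\ge1$ with $TA^mT^{-1}>0$. Change the sign of $T$ if necessary, so that $v=Te>0$.
\item[3.] Choose $r\in\mathbb Q_{>1}\cup\{\infty\}$ with $T^{-1}B_r(v)\subset\mathbb R_{>0}^d$.
\item[4.] Find $K\in\mathbb N$ such that $M(n)B_r(v)\subset B_r(v)$ for all $n\ge K$.
\item[5.] For $N=0,1,2,\dots$: if $U_N$ has a negative coordinate, return \emph{Non-positive}; if $N\ge K$ and $TU_N,\dots,TU_{N+m-1}\in B_r(v)$, return the certificate $(T,r,N,m)$.
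\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $W$ be a nonzero vector orthogonal to the subspace~$E$ of Proposition~\ref{prop}. The algorithm does not need to know~$W$. Any answer it returns is correct, since Steps 1--5 enforce (C1)--(C3) for a returned quadruple.

\emph{Steps 2--4 can be carried out with $r=\infty$.} Lemma~\ref{lem:basis} with $\varepsilon=\min_ie_i$ gives a pair $(T,m)$ such that
\[TA^mT^{-1}>0,\qquad Te>0,\qquad T^{-1}>0.\]
These conditions are decidable, so such a pair can be found, if only by enumeration. The third one allows $r=\infty$. The entries of $M(n)$ are rational functions with positive limits, so one can compute $K$ with $M(n)>0$ for $n\ge K$.

\emph{The loops terminate if $\trsp WU_0\ne0$.} This is clear if some $U_n$ has a negative coordinate. Otherwise, since $e>0$, the signs in Proposition~\ref{prop} are eventually~$+1$, and $U_n/\|U_n\|\to e$. It follows that $\lambda e=\lim U_{n+1}/\|U_n\|\ge0$, so $\lambda>0$ and the loop of Step~1 is not entered. Moreover, $TU_n/\|U_n\|$ tends to~$v$, an interior point of the cone $B_r(v)$. So $TU_n\in B_r(v)$ for all large~$n$ and Step~5 stops, whatever $T,m,r,K$ are.

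\smallskip
This establishes decidability and the computation of certificates. It remains to check that the other choices allowed in Steps 2 and~3, including the finite values of~$r$ used in~\cite{IS24a}, do not block the algorithm.

\emph{Other choices.} Let $\lambda>0$ and let $T,m$ be any pair with $M:=\lambda^{-m}TA^mT^{-1}>0$. By~\eqref{eq:power}, $TPT^{-1}=\lim M^k$ is non-negative. It is nonzero and its columns are multiples of $v=Te$, so $v\ge0$ after a possible change of sign. Then $v=Mv>0$, as Step~2 requires.

If $r=\infty$ is chosen, Step~4 is as above. For finite~$r$, the cone $B_r(v)$ consists of the positive multiples of the points of the box $v\le x\le rv$. By convexity, the inclusions in Steps 3 and~4 need only be tested on the vertices of this box. Since $T^{-1}v=e>0$, Step~3 succeeds for every rational $r>1$ close enough to~1. For Step~4, let $x$ be a vertex and $y=Mx$. If $x$ is $v$ or~$rv$, then $y=x$. If not, applying $M>0$ to $x-v$ and $rv-x$ gives $v<y<rv$. In both cases, all the numbers $y_i$ and $ry_jv_i-y_iv_j$ are positive. With $M(n)x$ in place of~$y$, they become finitely many rational functions over $\mathbf Q(\lambda)$ with positive limits, from which $K$ is computed.\qed

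\subsection{Proof of Corollary~\ref{cor}}
The companion matrix satisfies~(H), and we may take for $e$ a positive multiple of $\trsp{(1,\lambda,\dots,\lambda^{d-1})}$. If $\lambda>0$, Theorem~\ref{thm:main} applies. If $\lambda<0$ and $U_0\notin E$, Proposition~\ref{prop} gives $\sigma_nU_n/\|U_n\|\to e$, hence $\sigma_nU_{n+1}/\|U_n\|\to\lambda e$. Comparing first coordinates yields $u_{n+1}/u_n\to\lambda<0$, so the sequence is not positive.\qed

\subsection{The genericity condition}
The proofs are complete at this point. For comparison with~\cite{IS24a}, we check that the excluded initial conditions are the same.

First, $E$ is a hyperplane. With the notation of the proof of Proposition~\ref{prop}, let $\Omega$ be the open set of those $U_0$ for which $TU_{n_0+km}>0$ for some $k\ge0$. Since signs persist as $k$ grows, $\Omega$ and $-\Omega$ are disjoint. They cover $\mathbb R^d\setminus E$, and by symmetry both meet it. So $\mathbb R^d\setminus E$ is disconnected, and $E$ has codimension~1.

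Next, let $\Pi_n=A(n-1)\dotsm A(0)$. In~\cite{IS24a}, $U_0$ is called generic if $\trsp wU_0\ne0$, where $w\ne0$ is such that $\Pi_n/\|\Pi_n\|$ tends to $e\trsp w$ up to factors of modulus~1. For such a~$U_0$, one has $\|\Pi_n\|=O(\|U_n\|)$. Any $E_\mu$ containing $U_0$ is then all of~$\mathbb R^d$, so $U_0\notin E$. The non-generic vectors thus form a proper subspace containing the hyperplane~$E$, and the two coincide.

\subsection*{Example}
For the recurrence~\eqref{eq:SZ}, the limit matrix has eigenvalues $27$ and $27/2$, with eigenvectors $\trsp{(3,81)}$ and $\trsp{(2,27)}$. As in Lemma~\ref{lem:basis}, we take their sum and their difference as a basis, up to a common factor:
\[T^{-1}=\frac1{162}\begin{pmatrix}5&1\\108&54\end{pmatrix},\qquad
T=\begin{pmatrix}54&-1\\-108&5\end{pmatrix},\qquad
TAT^{-1}=\frac{27}4\begin{pmatrix}3&1\\1&3\end{pmatrix}.\]
The square of the last matrix is flat. Flatness serves only in the proof of termination: the algorithm asks for positivity, so $m=1$ and $r=\infty$ are allowed. Then
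\[M(n)=\frac1{4(n+2)^2}\begin{pmatrix}81n^2+342n+368&27n^2+144n+172\\27n^2+18n-112&81n^2+144n+4\end{pmatrix}\]
is positive for $n\ge K=2$. The terms $s_0,\dots,s_6$ are
\[1,\quad 12,\quad 198,\quad 3720,\quad 75690,\quad 1626912,\quad 36376704,\]
and $TU_N>0$ first holds at $N=5$. The certificate $(T,\infty,5,1)$ proves the inequalities $\frac{108}5s_n<s_{n+1}<54s_n$ for $n\ge5$ announced in the introduction.

\section{Conclusion}
Under the hypotheses of Theorem~\ref{thm:main}, one change of basis provides both the invariant cone and the reason why generic positive solutions reach it. With $r=\infty$, condition (C3) is verified from the signs of the $d^2$ entries of~$M(n)$, whereas the verification for finite~$r$ in~\cite{IS24a} involves $d(d-1)(2^d-2)$ polynomials. This is not a claim about running time. We give no bound on $m$ or~$N$, and the cones of~\cite{IS24b}, which avoid powers of the matrix, may well be preferable in practice. As in those works, the method does not decide whether a given $U_0$ lies in~$E$, nor does it decide positivity for all $U_0$ in~$E$.

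\begin{thebibliography}{Hag26}

\bibitem[Bir57]{Bir57}
G.~Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc. \textbf{85} (1957), 219--227.

\bibitem[Fri06]{Fri06}
S.~Friedland, \emph{Convergence of products of matrices in projective spaces}, Linear Algebra Appl. \textbf{413} (2006), 247--263.

\bibitem[GK05]{GK05}
S.~Gerhold and M.~Kauers, \emph{A procedure for proving special function inequalities involving a discrete parameter}, Proc. ISSAC 2005, 156--162.

\bibitem[Hag26]{Hag26}
F.~Hagihara, \emph{Positivity proofs for third-order holonomic sequences via differences scaled by rational functions}, arXiv:2611.10920, 2026.

\bibitem[Ibr25]{Ibr25}
A.~Ibrahim, \emph{Positivity proofs for linear recurrences with several dominant eigenvalues}, Proc. ISSAC 2025; arXiv:2503.14264.

\bibitem[IS24a]{IS24a}
A.~Ibrahim and B.~Salvy, \emph{Positivity certificates for linear recurrences}, Proc. SODA 2024, 982--994; arXiv:2306.05930.

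\bibitem[IS24b]{IS24b}
A.~Ibrahim and B.~Salvy, \emph{Positivity proofs for linear recurrences through contracted cones}, arXiv:2412.08576, 2024.

\bibitem[KP10]{KP10}
M.~Kauers and V.~Pillwein, \emph{When can we detect that a P-finite sequence is positive?}, Proc. ISSAC 2010, 195--201.

\bibitem[Koo94]{Koo94}
R.~J. Kooman, \emph{Decomposition of matrix sequences}, Indag. Math. (N.S.) \textbf{5} (1994), 61--79.

\bibitem[Li26]{Li26}
Z.~Li, \emph{Positivity of arbitrary-order P-recursive sequences with a unique dominant root}, arXiv:2605.17013, 2026.

\bibitem[Poi85]{Poi85}
H.~Poincar\'e, \emph{Sur les \'equations lin\'eaires aux diff\'erentielles ordinaires et aux diff\'erences finies}, Amer. J. Math. \textbf{7} (1885), 203--258.

\bibitem[Sen81]{Sen81}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed., Springer, 1981.

\bibitem[SZ15]{SZ15}
A.~Straub and W.~Zudilin, \emph{Positivity of rational functions and their diagonals}, J. Approx. Theory \textbf{195} (2015), 57--69.

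\bibitem[Van68]{Van68}
J.~S. Vandergraft, \emph{Spectral properties of matrices which have invariant cones}, SIAM J. Appl. Math. \textbf{16} (1968), 1208--1222.

\end{thebibliography}

\end{document}
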